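# Unavoidable false positives in the independence structures of log-linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear models are valued for their ability to encode context-specific independencies. Strappa and Bromberg introduced a metric that compares the independencies encoded by two feature sets, and proposed it for measuring the distance from a learned structure to the structure of an underlying distribution. This use requires a feature set that represents the distribution and encodes its independencies. We determine how badly this requirement can fail.

Suppose that a positive distribution over $n$ variables is dependent on a fraction $\delta$ of the fully contextualized triplets. We show that some feature set representing it declares at most a fraction $\binom n2\delta$ dependent. Our main result is that the exponent $2$ is optimal, and that beyond it the failure can be almost total. For every $\gamma>0$ there are distributions with $\delta\le n^{-2+\gamma}$ for which every representing feature set, of any size, declares a fraction $1-n^{-c}$ of the triplets dependent, where $c=c(\gamma)>0$. This holds for every fixed number of values per variable, including binary variables.

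## 1. Introduction and Motivation

This paper establishes a limit on the evaluation of independence structures through the features of *log-linear models*. A feature is an assignment to some of the variables. A set of features can express that two variables interact in some contexts and are independent in others, which an undirected graph cannot do. Such *context-specific independencies* [3, 9] are a principal reason for learning features instead of graphs.

Strappa and Bromberg [12] introduced a direct comparison of two feature sets. For each pair of variables and each assignment to all the others, they read from each set whether the pair is dependent, and they count the disagreements. They show that this count is a metric and give a method for computing it. Their main proposed application is to score a learned structure against that of the distribution that generated the data. They emphasize that the metric exposes false positives, which the Kullback–Leibler divergence can conceal.

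A distribution, however, is represented by many feature sets. To carry the guarantees of the metric from feature sets to distributions, one needs a representing set that encodes the true independencies, or nearly so. For undirected graphs, the Hammersley–Clifford theorem [2] supplies it. We ask how close the best feature set comes in the context-specific case.

Two lines of earlier work are closest to this question. Edera, Bromberg and Schlüter [5] give a context-specific Hammersley–Clifford theorem, which underlies the learning algorithm of [6]. Its proof factorizes the conditional distribution of each context separately, whereas we need one feature set that serves all contexts at once. Nyman et al. [11] study *stratified graphical models*, which are defined directly by context-specific independencies, and show that their log-linear parameterization need not be hierarchical. We allow arbitrary feature sets, hierarchical or not. We know of no earlier bound on the number of independencies that all representations of a distribution must miss.

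Table 1 summarizes our answer. The unavoidable error changes from negligible to almost maximal when the density of true dependencies passes $n^{-2+o(1)}$.

| Comparison | True dependencies | Normalized distance to the best representation |
|---|---|---|
| Edges of graphs | Any | $0$, by Hammersley–Clifford |
| Metric of [12] | Density $o(n^{-2})$ | Always $o(1)$, by Theorem 1 |
| Metric of [12] | Density at most $n^{-2+\gamma}$ | Can be $1-o(1)$, by Theorem 2 |

*Table 1: Distance from the structure of a positive distribution to its best representation.*

The proof draws on the analysis of Boolean functions. The partition of configurations induced by a feature set is the one in Hatami's definition of a *pseudo-junta* [8]. Our construction uses random conjunctions of constraints on disjoint blocks, related to the tribes function [1]. Filmus and Minzer [7, Section 6.1] use the dual tribes function, whose influence is $O(\log n)$, to force approximating decision lists to have width $\Omega(n/\log n)$. Their argument moves a configuration so that one constraint is violated. We must obtain a fraction tending to $1$, and do so for pairs of variables. Our main tool for this is Lemma 2, a packing argument that uses many conjunctions at once.

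The rest of the paper proceeds as follows. Section 2 fixes the notation. Section 3 defines the unavoidable error and bounds it from above. Section 4 gives the construction and the lower bound. Section 5 draws the consequences for the metric, and Section 6 concludes. The two main lemmas are proven in Appendices A and B, and the auxiliary lemmas in Appendix C.

## 2. Background knowledge and Notation

This section recalls the definitions of [12] in a geometric form.

### 2.1. Random variables

The variables $X_1,\dots,X_n$ take values in a common set $[q]$ of size $q\ge2$. We write $x[i\leftarrow v]$ for the configuration $x$ with coordinate $i$ replaced by $v$.

A *line* is the set of $q$ configurations obtained by varying one variable and fixing the others. A *plane* is obtained by varying two. The varied variables are its *directions*, and the fixed assignment is its *context*. A function is *additive* on a plane if it is a sum of a function of one direction and a function of the other.

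### 2.2. Log-linear models

A *feature* $f$ is an assignment to a set of variables, called its *scope*. We identify $f$ with the set of configurations that agree with it, called a *subcube*, and with the indicator function of that set. A feature set $F$ *represents* a positive distribution $p$ if

$$\log p(x)=\theta_0+\sum_{f\in F}\theta_f f(x)\qquad\text{for all }x, \tag{1}$$

for some real parameters. Neither the number nor the length of the features is restricted.

A feature *cuts* a line if it is not constant on it. Equivalently, its scope contains the direction of the line and it is compatible with the context. A set of features leaves a line *uncut* if none of its members cuts it.

### 2.3. Dependency models

A *fully contextualized triplet* consists of an unordered pair $X_i,X_j$ and an assignment $z$ to all other variables. Triplets are therefore the same as planes, and their number is

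$$N=\binom n2q^{n-2}.$$

Following [12], the dependency model $\mathcal D(F)$ contains a triplet if some $f\in F$ has both variables in its scope and is compatible with $z$. The metric is

$$d(F,G)=|\mathcal D(F)\,\triangle\,\mathcal D(G)|.$$

The dependency model $\mathcal D(p)$ of a positive distribution contains a triplet if $X_i$ and $X_j$ are dependent under $p$ given $z$. This happens exactly when $\log p$ is not additive on the plane. We define $d(p,F)$ by the same symmetric difference. The corresponding densities are $\delta(p)=|\mathcal D(p)|/N$ and $\delta(F)=|\mathcal D(F)|/N$.

## 3. Structure comparison between a distribution and its feature sets

This section defines the quantity that we study, shows that it can be nonzero, and bounds it from above.

Every feature of $F$ is additive on every plane outside $\mathcal D(F)$. Hence, if $F$ represents $p$, then $\mathcal D(p)\subseteq\mathcal D(F)$, and all errors are false positives. Define

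$$\varphi(p)=\min\{\delta(F): F\text{ represents }p\}.$$

The smallest value of $d(p,F)/N$ over representing sets is then $\varphi(p)-\delta(p)$.

If $F$ is chosen first and its weights are generic, then $\mathcal D(p)=\mathcal D(F)$. If the distribution is given first, there may be no such $F$.

**Example 1.** For four binary variables, let

$$p(x)\propto\exp\big(x_4\cdot\operatorname{maj}(x_1,x_2,x_3)\big).$$

For each $i\le3$, the variables $X_i$ and $X_4$ are independent when the other two variables are both $0$, and also when they are both $1$.

Suppose that a representing set encodes all six of these independencies. A feature that has $X_4$ in its scope and is compatible with $(x_1,x_2,x_3)=(0,0,0)$ can then have no other variable in its scope. The same holds for $(1,1,1)$. So the log-odds of $X_4$ are equal in these two contexts. Under $p$ they are $0$ and $1$, a contradiction.

The following theorem limits this loss. Its proof uses the familiar expansion around a reference configuration, as in [2] and in direct sum testing [4].

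**Theorem 1.** *Every positive distribution $p$ satisfies*

$$\varphi(p)\le\binom n2\delta(p). \tag{2}$$

*More generally, for $2\le k\le n$,*

$$1-\varphi(p)\ \ge\ \frac{\binom k2}{\binom n2}\left(1-\binom k2\delta(p)\right). \tag{3}$$

*Proof.* Let $h=\log p$, and let $\delta_{ij}$ be the fraction of the planes with directions $i,j$ that lie in $\mathcal D(p)$. For a configuration $u$, define

$$\Delta_u(x)=h(x)-h(u)-\sum_j\big(h(u[j\leftarrow x_j])-h(u)\big).$$

Let $F_u$ consist of all features of length one and all complete assignments $x$ with $\Delta_u(x)\neq0$. Then $F_u$ represents $p$. A plane lies in $\mathcal D(F_u)$ exactly when $\Delta_u$ is nonzero somewhere on it.

Fix two directions, and choose a context for them and the configuration $u$ uniformly and independently. Since $\Delta_u$ does not depend on the order of the variables, we may suppose that the directions are $n-1$ and $n$. For $x$ in the chosen plane, put

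$$y^i=(x_1,\dots,x_i,u_{i+1},\dots,u_n),\qquad \partial_jh(y)=h(y[j\leftarrow x_j])-h(y[j\leftarrow u_j]).$$

Telescoping twice gives

$$\Delta_u(x)=\sum_j\big(\partial_jh(y^{j-1})-\partial_jh(y^0)\big)=\sum_{i<j}\partial_i\partial_jh(y^{i-1}).$$

The term $(i,j)$ vanishes unless the plane through $y^{i-1}$ with directions $i,j$ lies in $\mathcal D(p)$. Since $i-1\le n-2$, the configuration $y^{i-1}$ is the same for all $x$ in the chosen plane. It is also uniformly distributed. Thus the chosen plane lies in $\mathcal D(F_u)$ with probability at most $\sum_{i<j}\delta_{ij}=\binom n2\delta(p)$. Averaging over the directions and fixing a suitable $u$ proves (2).

For (3), choose a set $I$ of $k$ variables such that the mean of $\delta_{ij}$ over pairs in $I$ is at most $\delta(p)$. For each assignment $v$ to the other variables, apply (2) to the conditional distribution given $v$. Append $v$ to each resulting feature, and add the feature $v$ itself. The union of these sets represents $p$. Among the planes with both directions in $I$, it declares at most a fraction $\binom k2\delta(p)$ dependent. These planes form a fraction $\binom k2/\binom n2$ of all planes. ∎

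## 4. Approach for the lower bound

The lower bound is presented in three parts. Section 4.1 defines a statistic $\kappa$ on one group of variables. Section 4.2 states that $\kappa$ is constant on almost all lines, although features that determine it must cut almost all lines. Section 4.3 multiplies copies of $\kappa$ to pass from lines to planes.

### 4.1. Preliminary definitions

Fix $q\ge2$ and an integer $s\ge6$, and let $\ell$ be a sufficiently large integer. All implied constants depend only on $q$ and $s$. Set

$$M=\ell^{s-4},\qquad r=\ell M,\qquad \rho=\ell/M\le1/\ell,\qquad m=\big\lceil\ell(1-\rho)^{-M}\big\rceil.$$

Then $\ell\le m(1-\rho)^M\le\ell+1$ and $\log m=O(\ell)$.

A *group* consists of $r$ variables, arranged in $M$ *rows* of $\ell$ variables each. A row takes values in $Q=[q]^\ell$, and the group takes values in $\mathcal Y=Q^M$. For $x\in\mathcal Y$, we write $x_b$ for the value of row $b$, and $x[b\leftarrow u]$ for the result of replacing that value by $u$.

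**Definition 1 (The statistic).** For each row $b$ and each *label* $t\in\{1,\dots,m\}$, fix a set $A_{b,t}\subseteq Q$. Row $b$ *blocks* $t$ at $x$ if $x_b\in A_{b,t}$. Let $U(x)$ be the set of labels that no row blocks at $x$, and let

$$\kappa(x)=\sum_{t\in U(x)}2^t.$$

Thus $\kappa(x)=\kappa(y)$ exactly when $U(x)=U(y)$.

**Definition 2 (Spheres and test sets).** For $u\in Q$, let $\Gamma(u)$ be the set of elements of $Q$ at Hamming distance exactly $s$ from $u$. Its size is

$$\sigma=\binom\ell s(q-1)^s.$$

Let $\mathcal W$ be the family of sets $C_0\setminus(C_1\cup\dots\cup C_j)$, where $0\le j<\ell$ and each $C_i$ is a subcube of $Q$ or is empty. Then $Q\in\mathcal W$ and $\log|\mathcal W|=O(\ell^2)$.

**Definition 3 (Classes).** For a feature set $G$ on $\mathcal Y$, write $x\equiv_Gy$ if $f(x)=f(y)$ for all $f\in G$. The equivalence classes of this relation are the *classes* of $G$.

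### 4.2. Properties of the statistic

The first lemma collects properties of a random choice of the sets $A_{b,t}$.

**Lemma 1.** *The sets $A_{b,t}$ can be chosen so that the following hold.*

**(a)** *The statistic $\kappa$ is nonconstant on a fraction $O(\ell\rho)$ of the lines of $\mathcal Y$, and nonadditive on a fraction $O(\ell^2\rho^2)$ of its planes.*

**(b)** *For uniform $z\in\mathcal Y$, we have $\mathbb E|U(z)|^2\le16\ell^2$, and hence $\mathbb E|U(z)|\le4\ell$.*

**(c)** *Let $x\in\mathcal Y$, and let $R$ be a set of at least $M\ell^{-1/s}$ rows. At least $\frac12\ell\rho^s\binom{|R|}s$ labels are blocked at $x$ by exactly $s$ rows, all of them in $R$.*

**(d)** *For all $b,t,u$, we have $\frac12\rho\sigma\le|\Gamma(u)\cap A_{b,t}|\le2\rho\sigma$. Moreover, if $W\in\mathcal W$, or if $W=A_{b,t'}$ with $t'\ne t$, then*

$$\frac{|\Gamma(u)\cap A_{b,t}\cap W|}{|\Gamma(u)\cap A_{b,t}|}\le\frac{|\Gamma(u)\cap W|}{\sigma}+\frac4\ell.$$

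*Proof.* See Appendix A. ∎

Fix such sets from now on. The second lemma says that a feature set leaving even a small fraction of the lines uncut must confuse different values of $\kappa$. It also says that a single random test detects this for all such feature sets.

**Lemma 2.** *Let $\Lambda=4s^3$. There are a constant $c_0=c_0(q,s)>0$ and a distribution $\pi$ on $\mathcal Y\times\mathcal Y$ with the following property. If $\beta\ge\ell^{-1/\Lambda}$ and a feature set $G$ leaves at least a fraction $\beta$ of the lines of $\mathcal Y$ uncut, then*

$$\Pr_{(x,y)\sim\pi}\big[x\equiv_Gy\ \text{ and }\ \kappa(x)\ne\kappa(y)\big]\ \ge\ c_0\beta^\Lambda.$$

*Proof.* See Appendix B. ∎

### 4.3. A distribution far from all its representations

**Theorem 2.** *For every $q\ge2$ and $\gamma>0$ there is $c>0$ such that, for all sufficiently large $n$, some positive distribution $p$ on $[q]^n$ satisfies*

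$$\delta(p)\le n^{-2+\gamma}\qquad\text{and}\qquad\varphi(p)\ge1-n^{-c}.$$

*One may take $c=1/(32s^7)$, for any integer $s\ge6$ with $8/(s-2)<\gamma$.*

*Proof.* Let $\ell=\lfloor n^{1/(s-2)}\rfloor$, so that $r/n\le1/\ell$. Form $\lfloor n/r\rfloor$ disjoint groups, leaving fewer than $r$ variables unused. Write $x^{(a)}$ for the configuration of group $a$, and define

$$p(x)\ \propto\ \exp\Big(\sum_{a<a'}\kappa(x^{(a)})\,\kappa(x^{(a')})\Big). \tag{4}$$

We bound the two densities separately.

**1. True dependencies.** The function $\log p$ is additive on every plane with an unused direction. On a plane with both directions in one group, it is additive whenever $\kappa$ is. On a plane with directions in two different groups, it is additive unless $\kappa$ is nonconstant on both corresponding lines. By Lemma 1(a),

$$\delta(p)=O(\ell^2\rho^2)=O(\ell^{12-2s})=O\big(n^{-2+8/(s-2)}\big).$$

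This is at most $n^{-2+\gamma}$ for large $n$.

**2. Declared dependencies.** Let $F$ represent $p$, and put $\beta=\ell^{-1/(2\Lambda^2)}$. Fix two groups and an assignment to all other variables. A *cross plane* is a product $e_1\times e_2$ of a line in the first group and a line in the second. We claim that less than a fraction $\beta$ of the cross planes lie outside $\mathcal D(F)$. Suppose otherwise.

Discard the features that are incompatible with the fixed assignment. Each remaining feature $f$ restricts to a product $f_1(x)f_2(y)$, where $x$ and $y$ are the configurations of the two groups. The plane $e_1\times e_2$ lies in $\mathcal D(F)$ exactly when, for some such $f$, the factor $f_1$ cuts $e_1$ and the factor $f_2$ cuts $e_2$.

For each line $e_2$, define

$$G(e_2)=\{f_1: f_2\text{ cuts }e_2\}.$$

On average over $e_2$, the set $G(e_2)$ leaves at least a fraction $\beta$ of the lines uncut. So, for at least a fraction $\beta/2$ of the lines $e_2$, it leaves at least a fraction $\beta/2$ uncut.

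Apply Lemma 2 to each of these sets. Because $\pi$ does not depend on $e_2$, we can exchange the two averages, as in the Kővári–Sós–Turán argument [10]. We obtain a single pair $x,x'$ with $\kappa(x)\ne\kappa(x')$ such that $x\equiv_{G(e_2)}x'$ for at least a fraction

$$\beta'=c_0(\beta/2)^{\Lambda+1}$$

of the lines $e_2$. Since $(\Lambda+1)/(2\Lambda^2)<1/\Lambda$, we have $\beta'\ge\ell^{-1/\Lambda}$ for large $\ell$.

Now define

$$G'=\{f_2: f_1(x)\ne f_1(x')\}.$$

If $x\equiv_{G(e_2)}x'$, then $G'$ leaves $e_2$ uncut. A second application of Lemma 2 therefore gives $y\equiv_{G'}y'$ with $\kappa(y)\ne\kappa(y')$.

Suppressing the fixed variables, consider

$$\log\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}.$$

By (1), this equals

$$\sum_f\theta_f\big(f_1(x)-f_1(x')\big)\big(f_2(y)-f_2(y')\big),$$

in which every term vanishes. By (4), it equals

$$\big(\kappa(x)-\kappa(x')\big)\big(\kappa(y)-\kappa(y')\big)\ne0.$$

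This contradiction proves the claim.

The pairs of variables that lie in one group or include an unused variable form a fraction at most $3r/n\le3/\ell$ of all pairs. Hence, for large $n$,

$$1-\delta(F)\ \le\ \beta+3/\ell\ \le\ n^{-1/(2\Lambda^2s)}=n^{-1/(32s^7)}.\qquad∎$$

## 5. Consequences for the metric

The two theorems determine the exponent at which the unavoidable error appears.

**Corollary 1.** *Fix $q\ge2$ and $a>0$. Over positive distributions on $[q]^n$,*

$$\lim_{n\to\infty}\ \max_{p:\ \delta(p)\le n^{-a}}\ \ \min_{F\text{ represents }p}\ \frac{d(p,F)}N=\begin{cases}0&\text{if }a>2,\\[2pt]1&\text{if }a<2.\end{cases}$$

*Moreover, the largest value of $\varphi(p)/\delta(p)$, over $p$ with $\delta(p)>0$, is $n^{2-o(1)}$.*

*Proof.* The upper bounds follow from (2). For $a<2$, apply Theorem 2 with $\gamma=2-a$. For the ratio, apply it with arbitrarily small $\gamma$. ∎

The polynomial rate in Theorem 2 is also necessary. For $0<\gamma<2$, take $k=\lfloor n^{1-\gamma/2}\rfloor$ in (3). Every $p$ with $\delta(p)\le n^{-2+\gamma}$ then satisfies

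$$1-\varphi(p)\ge\big(\tfrac12-o(1)\big)n^{-\gamma}.$$

So the exponent $c$ cannot exceed $\gamma$.

Next, the failure is forced by the independencies themselves, and does not depend on the particular numbers in (4). Let $\mathcal V$ be the vector space of functions that are additive on every plane outside $\mathcal D(p)$. The distributions $p_h\propto e^h$ with $h\in\mathcal V$ are exactly the positive distributions that satisfy the fully contextualized independencies of $p$. For binary variables, they form the positive part of a stratified graphical model on the complete graph [11].

**Corollary 2.** *Let $p$ be as in Theorem 2. For Lebesgue-almost every $h\in\mathcal V$, we have $\mathcal D(p_h)=\mathcal D(p)$ and $\varphi(p_h)\ge1-n^{-c}$.*

*Proof.* For each plane in $\mathcal D(p)$, the functions in $\mathcal V$ that are additive on it form a subspace. For each $F$ with $\delta(F)<1-n^{-c}$, so do the functions in $\mathcal V$ spanned by $F$ and the constants. Each of these finitely many subspaces omits $\log p$, so it is proper and has measure zero. ∎

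Finally, the metric can reverse the ranking of learned structures.

**Example 2.** Let $p$ be as in Theorem 2, with $\gamma<2$. Take *any* feature set $F$ that represents $p$ as the reference structure, and compare two learned models: the empty model, which declares no dependence, and the saturated model, which declares all of them.

| Learned model $G$ | True error $d(p,G)/N$ | Reported error $d(F,G)/N$ |
|---|---|---|
| Empty | At most $n^{-2+\gamma}$ | At least $1-n^{-c}$ |
| Saturated | At least $1-n^{-2+\gamma}$ | At most $n^{-c}$ |

A learner that returns exactly $\mathcal D(p)$ also receives a reported error of $1-o(1)$.

## 6. Conclusions

We have determined, up to a factor $n^{o(1)}$ in density, how far the comparison of Strappa and Bromberg extends from feature sets to distributions. It extends with vanishing normalized error when the true dependencies have density $o(n^{-2})$. At density $n^{-2+\gamma}$, almost every independence can be missing from every representation. Thus, for conjunctive features read as in [12], there is no general analogue of the Hammersley–Clifford theorem that retains even a constant fraction of the independencies.

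These results do not affect the metric as a comparison of feature sets, or its use on synthetic data generated from a feature set with generic weights. They concern distributions that are given in other ways, such as through their independencies.

Three questions remain open. The first is the behavior inside the window $n^{-2+o(1)}$, for instance at density $(\log n)^{O(1)}/n^2$. The second is the best exponent $c$, which for small $\gamma$ lies between a constant multiple of $\gamma^7$ and $\gamma$. The third is whether our probabilistic example can be replaced by an explicit one with a description of polynomial size.

## Appendix A. Lemma for the choice of the statistic

We use two standard Chernoff bounds. If $Z$ is binomial with mean $\mu\le\mu_0$, and $0<\varepsilon\le1$, then

$$\Pr[Z<\mu/2]\le e^{-\mu/8},\qquad \Pr\big[|Z-\mu|>\varepsilon\mu_0\big]\le2e^{-\varepsilon^2\mu_0/3}.$$

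*Proof of Lemma 1.* Put each $u\in Q$ in each $A_{b,t}$ independently with probability $\rho$.

**Parts (a) and (b).** Fix a set $B$ of at most two rows, and fix the values of the other rows. Call a label *available* if no row outside $B$ blocks it. The number $Y$ of available labels is binomial with mean

$$m(1-\rho)^{M-|B|}=(1+o(1))\ell.$$

Hence $\mathbb EY\le2\ell$ and $\mathbb EY^2\le2\ell^2$. The set of available labels is independent of the sets $A_{b,t}$ with $b\in B$. There are three cases to bound.

- On a line in row $b$, the statistic is constant unless row $b$ blocks an available label at one of its $q$ values. This has probability at most $2q\ell\rho$.
- On a plane inside one row, the same reasoning bounds the probability of nonadditivity by $2q^2\ell\rho$. Such planes form a fraction at most $1/M=\rho/\ell$ of all planes.
- On a plane with directions in two rows, the statistic is additive unless each of the two rows blocks an available label at one of its $q$ values. This has probability at most $\mathbb E(q\rho Y)^2\le2q^2\ell^2\rho^2$.

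The expected fractions in (a) are thus $O(\ell\rho)$ and $O(\ell^2\rho^2)$. Taking $B=\emptyset$ shows that the second moment in (b) has expectation at most $2\ell^2$. By Markov's inequality, all three quantities are at most eight times these bounds with probability at least $5/8$.

**Part (c).** For fixed $x$ and $R$, the number of labels in question is binomial, with mean

$$m\binom{|R|}s\rho^s(1-\rho)^{M-s}\ \ge\ \ell\rho^s\binom{|R|}s\ \ge\ \ell\left(\frac{\rho|R|}s\right)^s\ \ge\ \frac{\ell^s}{s^s}.$$

It falls below half its mean with probability $\exp(-\Omega(\ell^s))$. There are at most $q^r2^M=\exp(O(\ell^{s-3}))$ pairs $(x,R)$. So (c) holds with probability $1-o(1)$.

**Part (d).** Fix $b,t,u$ and $W$. If $W=A_{b,t'}$, condition on that set. Then $|\Gamma(u)\cap A_{b,t}\cap W|$ is binomial with mean

$$\rho|\Gamma(u)\cap W|\le\rho\sigma=\Theta(\ell^5).$$

It deviates from its mean by more than $\rho\sigma/\ell$ with probability $\exp(-\Omega(\ell^3))$. The number of choices is at most $Mmq^\ell(|\mathcal W|+m)=\exp(O(\ell^2))$. So, with probability $1-o(1)$, no such deviation occurs.

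In that event, taking $W=Q$ gives the size bounds. With $\alpha=|\Gamma(u)\cap W|/\sigma$, the ratio in (d) is at most

$$\frac{\alpha+1/\ell}{1-1/\ell}\le\alpha+\frac4\ell.$$

All four parts therefore hold together with positive probability. ∎

## Appendix B. Lemma for feature sets that leave lines uncut

The idea is to start from a configuration $z$ and perturb a few rows so that a chosen label $t\in U(z)$ becomes blocked. Uncut lines force one class to contain a substantial fraction of these perturbations. A packing argument shows that there is room for only a few such classes, so different labels must share one.

*Proof of Lemma 2.* A *frame* is a pair $(z,B)$, where $z\in\mathcal Y$ and $B$ is a set of $s$ rows. For $t\in U(z)$, let

$$P(z,B,t)=\{x:\ x_b\in\Gamma(z_b)\cap A_{b,t}\text{ for }b\in B,\quad x_b=z_b\text{ for }b\notin B\}.$$

By Lemma 1(d), this set is nonempty and has at most $(2\rho\sigma)^s$ elements. When the frame is understood, let $\nu_t$ be the uniform distribution on it.

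To sample from $\pi$, choose $(z,B,t,t')$ uniformly among all quadruples with $t,t'\in U(z)$. Then draw $x\sim\nu_t$ and $y\sim\nu_{t'}$ independently. Such quadruples exist, as Step 2 below shows when applied to the empty feature set. The distribution $\pi$ does not depend on $G$ or $\beta$.

Fix $G$ and $\beta$ as in the lemma, and write $\equiv$ for $\equiv_G$. Put

$$w=\frac{\beta\ell}{2q},\qquad \zeta=\Big(\frac\beta{4q}\Big)^s,\qquad g_0=\Big(\frac\beta8\Big)^{s+1}\Big(\frac\zeta4\Big)^s,\qquad \eta=\Big(\frac{g_0}{8s}\Big)^s.$$

The product $\eta g_0$ is a constant multiple of $\beta^{(s+1)(s^2+s+1)}$, and this exponent is at most $\Lambda/2$. Thus $\eta g_0=\Omega(\ell^{-1/2})$, and likewise $\zeta=\Omega(\ell^{-1/2})$. For large $\ell$, uniformly in $\beta\ge\ell^{-1/\Lambda}$, we have

$$w\ge2s,\qquad \zeta\ge4\rho,\qquad \beta/4\ge\ell^{-1/s},\qquad \beta M\ge8s,\qquad \eta g_0\ell\ge12s. \tag{5}$$

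**Step 1: many rows can be changed within a class.** Start with all uncut lines. For each row $b$, repeat the following while possible: if a configuration lies on at least one but fewer than $w$ remaining lines with direction in row $b$, delete those lines.

Each pair of a configuration and a row is used at most once. So at most

$$wMq^r=\frac\beta2\,rq^{r-1}$$

lines are deleted, out of $rq^{r-1}$ lines in total. At least a fraction $\beta/2$ of all lines remain.

Call row $b$ *active* at $x$ if $x$ lies on a remaining line in that row. The mean fraction of active rows is at least $\beta/2$. Consequently, at least a fraction $\beta/4$ of the configurations have at least $\beta M/4$ active rows.

Suppose that $b$ is active at $x$. Every configuration reached from $x$ along remaining lines in row $b$ lies on at least $w$ of them. There are therefore at least $(w-s)^s(q-1)^s$ walks from $x$ along such lines that change $s$ distinct variables, one at each step. Each endpoint arises from at most $s!$ walks. It is equivalent to $x$, because the lines are uncut.

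Since $\sigma\le\ell^s(q-1)^s/s!$ and $w-s\ge w/2$, at least $\zeta\sigma$ elements $u\in\Gamma(x_b)$ satisfy $x[b\leftarrow u]\equiv x$. By Lemma 1(d) and (5), for every label $t$,

$$\big|\{u\in\Gamma(x_b)\setminus A_{b,t}:\ x[b\leftarrow u]\equiv x\}\big|\ \ge\ \zeta\sigma/2. \tag{6}$$

**Step 2: many perturbations are good.** Call $x\in P(z,B,t)$ *good* if

$$x\equiv x[b\leftarrow z_b]\qquad\text{for each }b\in B.$$

Let $g(z,B,t)$ be the fraction of good elements of $P(z,B,t)$.

We count the quadruples $(z,B,t,x)$ with $x$ good, starting from $x$.

1. Choose $x$ whose set $R$ of active rows has size at least $\beta M/4$.
2. Choose a label $t$ whose blocking rows at $x$ form an $s$-element subset $B$ of $R$.
3. For each $b\in B$, choose $z_b$ in the set (6). Put $z_b=x_b$ in the other rows.

Then $t\in U(z)$, and $x$ is a good element of $P(z,B,t)$. Different choices give different quadruples. By (5), Lemma 1(c) applies to $R$, and $\binom{|R|}s\ge(\beta/8)^s\binom Ms$. The count is therefore at least

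$$\frac\beta4q^r\cdot\frac\ell2\rho^s\Big(\frac\beta8\Big)^s\binom Ms\cdot\Big(\frac{\zeta\sigma}2\Big)^s.$$

Divide by the number $q^r\binom Ms$ of frames and by $(2\rho\sigma)^s$. For a uniformly random frame, this gives

$$\mathbb E\sum_{t\in U(z)}g(z,B,t)\ \ge\ \ell g_0.$$

Let $L=L(z,B)$ be the set of labels $t\in U(z)$ with $g(z,B,t)\ge g_0/8$. By Lemma 1(b), the other labels contribute at most $\ell g_0/2$ to this expectation. Hence

$$\tau:=\mathbb E|L|\ \ge\ \ell g_0/2. \tag{7}$$

**Step 3: each label in $L$ has a large class.** Fix a frame and a label $t\in L$. If two good elements of $P(z,B,t)$ differ only in row $b$, then replacing that row by $z_b$ sends both to the same configuration. They are therefore equivalent.

The set $P(z,B,t)$ is a product of $s$ finite sets. By Auxiliary Lemma 1, we can choose a class $K_t$ with

$$\nu_t(K_t)\ge\eta. \tag{8}$$

**Step 4: in each frame, at most $2/\eta$ of these classes are distinct.** Suppose otherwise, and take $J=\lfloor2/\eta\rfloor+1$ distinct classes $K_{t_1},\dots,K_{t_J}$. By (5), $J\le\ell$.

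By Auxiliary Lemma 2, there are pairwise disjoint sets $W_i\supseteq K_{t_i}$, each of which is a subcube with fewer than $J$ subcubes removed. Fixing all rows but one in $W_i$ thus gives a member of $\mathcal W$.

Let $\nu$ be the distribution in which the rows $b\in B$ are independent and uniform on $\Gamma(z_b)$, and the other rows agree with $z$. It does not depend on any label. Pass from $\nu_{t_i}$ to $\nu$ one row at a time, applying Lemma 1(d) with the other rows fixed. This gives

$$\nu(W_i)\ \ge\ \nu_{t_i}(W_i)-\frac{4s}\ell\ \ge\ \frac\eta2,$$

by (8) and (5). The sets $W_i$ are disjoint and $J\eta/2>1$, a contradiction.

**Step 5: labels that share a class give the required pairs.** Call an ordered pair of distinct labels $t,t'\in L$ a *collision* if $K_t=K_{t'}$. By Step 4 and the Cauchy–Schwarz inequality, a frame has at least $\eta|L|^2/2-|L|$ collisions. By (7) and (5), $\tau\ge4/\eta$. By convexity, the mean number of collisions per frame is at least

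$$\frac{\eta\tau^2}2-\tau\ \ge\ \frac{\eta\tau^2}4\ \ge\ \frac{\eta g_0^2\ell^2}{16}.$$

The mean number of all ordered pairs of labels in $U(z)$ is at most $16\ell^2$, by Lemma 1(b). So the quadruple chosen in the definition of $\pi$ gives a collision with probability at least $\eta g_0^2/256$.

Fix such a quadruple. By Lemma 1(d) and (5), the probability that some row of $B$ blocks $t'$ at $x\sim\nu_t$ is at most

$$s\Big(2\rho+\frac4\ell\Big)\le\frac{6s}\ell\le\frac\eta2.$$

No other row blocks $t'$, because $t'\in U(z)$. Thus, with probability at least $\eta/2$, we have both $x\in K_t$ and $t'\in U(x)$.

Independently, $y\sim\nu_{t'}$ lies in $K_{t'}=K_t$ with probability at least $\eta$, and it always satisfies $t'\notin U(y)$. When these events occur, $x\equiv y$ and $\kappa(x)\ne\kappa(y)$.

The probability in the lemma is therefore at least $\eta^3g_0^2/512$. This is a positive constant multiple of $\beta^{(3s+2)(s^2+s+1)}$, and $(3s+2)(s^2+s+1)\le4s^3$ for $s\ge6$. ∎

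## Appendix C. Auxiliary lemmas

**Auxiliary Lemma 1.** *Let $E$ have density at least $g>0$ in a product of $s$ nonempty finite sets. Join two elements of $E$ if they differ in one coordinate. Then some connected component has density at least $(g/s)^s$ in the product.*

*Proof.* A *fibre* is obtained by fixing all coordinates but one. While the remaining elements occupy a positive fraction less than $g/s$ of some fibre, delete the remaining elements of that fibre.

Each fibre is used at most once, and the fibres in each of the $s$ directions partition the product. The total density deleted is therefore less than $g$, so some element remains.

Starting from it, choose values for coordinates $1,\dots,s$ in turn, staying among the remaining elements. At each step, at least a fraction $g/s$ of the values is available, counting the current value. Different sequences of choices end at different elements of one component. ∎

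**Auxiliary Lemma 2.** *Let $K_1,\dots,K_J$ be distinct classes of a feature set $G$. There are pairwise disjoint sets $W_i\supseteq K_i$, each of which is a subcube with fewer than $J$ subcubes removed.*

*Proof.* Let $H(x)$ be the intersection of the features of $G$ that contain $x$, or the whole space if there are none. It is a subcube containing $x$.

A configuration $y$ lies in $H(x)$ exactly when it satisfies every feature of $G$ that $x$ satisfies. Hence $y\in H(x)$ implies $H(y)\subseteq H(x)$. Also, $H(x)=H(y)$ exactly when $x\equiv_Gy$.

Let $H_i$ be the common value of $H$ on $K_i$. Order the classes so that $|H_1|\le\dots\le|H_J|$, and put

$$W_i=H_i\setminus(H_1\cup\dots\cup H_{i-1}).$$

These sets are disjoint. If $K_i$ met $H_j$ for some $j<i$, then $H_i\subseteq H_j$. Comparing sizes would give $H_i=H_j$, and so $K_i=K_j$, a contradiction. Thus $K_i\subseteq W_i$. ∎
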